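# Identifying Interventional Coarsenings Directly

Claude

*Autonomous unpublished manuscript*

## Abstract

An interventional coarsening summarizes a causal directed acyclic graph (DAG) by merging variables that have the same intervened ancestors. Madaleno, Misra and Markham derive its identifiability by analyzing a recursive partition refinement algorithm. We show that the recursion is unnecessary. Under their assumptions, we (i) give explicit formulas for the parts and edges, proved from a single marginalization identity, (ii) show that the identifiability claim fails for some multi-target intervention designs, and prove it for every design for which it is true, and (iii) obtain a consistent estimator that uses two rounds of tests.

## 1 Introduction

A small collection of experiments rarely separates all the variables of a large system. It may still reveal which groups of variables respond together, and how these groups act on one another.

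Madaleno, Misra and Markham (2026), henceforth MMM, formalize this as the *interventional coarsening* $G^{\mathcal I}$ of a DAG $G$. Their main identifiability result (Theorem 10) says that the observational and interventional distributions determine $G^{\mathcal I}$, although Markov and faithfulness conditions are imposed only on the groups. The proof constructs a splitting oracle and an edge oracle. It argues that every split preserves acyclicity, updates the edges using three kinds of conditional independence test, and then invokes a separate completeness theorem for the recursion.

The ideas for a shorter proof are classical. Tian and Pearl (2001) group variables by the interventions that change their marginals, and they order the groups by inclusion of these sets. Once an order is available, the parents of a node can be found by conditioning on its predecessors (Pearl, 1988; Verma and Pearl, 1988). MMM use versions of both ideas inside their oracles. Appendix A gives further attribution.

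Our contribution is to apply these ideas once, to the final partition. No intermediate graph then has to be built or verified, and the oracles, the case analysis and the completeness theorem all drop out. The statement itself needs a qualification: **for unrestricted multi-target interventions, MMM's Theorem 10 is false** (Example 5). Their argument equates two partitions that can differ. We prove their conclusion whenever these partitions agree, identify the coarser one and its edges in all cases, and settle every remaining design.

Section 2 states the results, Section 3 describes the estimator, and Section 4 discusses their scope. Proofs are collected in Appendix B. They use no result of MMM.

## 2 Coarsening by Signatures

Let $G=(V,E)$ be a DAG on $d$ nodes. We write $\operatorname{an}$ and $\operatorname{de}$ for ancestors and descendants, counting each node among its own. Distributions have densities with respect to a product measure, and densities are compared almost everywhere. For $d$-separation, see Lauritzen (1996).

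### 2.1 General Coarsenings

The *quotient* of $G$ by a partition of $V$ has the parts as nodes. It has an edge $A\to B$ between distinct parts whenever some edge of $G$ runs from $A$ to $B$. An acyclic quotient is called a *coarsening*.

Call a labelling $\lambda$ of the nodes by sets *increasing* if $\lambda(v)\subseteq\lambda(w)$ for every edge $v\to w$. Let $G^\lambda$ be the quotient that merges nodes with equal labels, and write $\lambda(A)$ for the label of a part. Labels grow strictly along the edges of $G^\lambda$, so it is a coarsening.

### 2.2 Interventional Coarsening

A *design* is a list $\mathcal I=(I_0,\dots,I_m)$ of subsets of $V$, one for each environment. Here $I_0=\emptyset$, and the other sets are nonempty and need not be distinct. The *targets* are the elements of $T=\bigcup_e I_e$. A node $t$ is *targeted alone* if $I_e=\{t\}$ for some $e$.

**Definition 1.** The *intervened ancestors* and the *signature* of a node $v$ are
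$$
\alpha(v)=\operatorname{an}(v)\cap T,
\qquad
\sigma(v)=\{e:\alpha(v)\cap I_e\neq\emptyset\}=\{e:v\in\operatorname{de}(I_e)\}.
$$
Both labellings are increasing. The *interventional coarsening* is $G^{\mathcal I}=G^\alpha$, and we call its parts *blocks*. The *signature coarsening* is $G^\sigma$, and we call its parts *classes*.

Since $\alpha(v)$ determines $\sigma(v)$, every class is a union of blocks. For a block $b$, let $\operatorname{pa}(b)$ be the union of its parent blocks in $G^{\mathcal I}$. The following is MMM's Assumption 9.

**Assumption 2.** The densities $f^0,\dots,f^m$ of $X_V$ satisfy:

1. *Coarse Markov:* $f^e(x)=\prod_b q_b^e(x_b\mid x_{\operatorname{pa}(b)})$, where the product runs over blocks, the factors are conditional densities, and $q_b^e=q_b^0$ whenever $b\cap I_e=\emptyset$.
2. *Coarse faithfulness:* every conditional independence among unions of blocks corresponds to a $d$-separation in $G^{\mathcal I}$.
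3. *Interventional soundness:* if $v\in\operatorname{de}(I_e)$, then $X_v$ has different laws under $f^e$ and $f^0$.

Our positive results use faithfulness only for $f^0$. Our counterexamples satisfy it in every environment.

A *model* is a DAG, a design and a list of densities satisfying Assumption 2. An object is *identifiable* in a family of models if any two members with the same densities agree on it. Targets are *known* if the design is fixed throughout the family.

**Theorem 3 (Identifiability).** *Under Assumption 2, the following hold for every design.*

*(a) For each node $v$,*
$$\sigma(v)=\{e: X_v\text{ has different laws under }f^e\text{ and }f^0\}.$$

*(b) Let $A,B$ be classes and put $L=\{v:\sigma(v)\subsetneq\sigma(B)\}$. Then*
$$
A\to B\text{ in }G^\sigma
\quad\Longleftrightarrow\quad
A\subseteq L\ \text{ and }\ X_A\not\perp\!\!\!\perp X_B\mid X_{L\setminus A}\ \text{ under }f^0 .
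$$

*(c) If every target is also targeted alone, then $G^\sigma=G^{\mathcal I}$.*

*Hence, with unknown targets, $G^\sigma$ is identifiable among all models, and $G^{\mathcal I}$ is identifiable among all models whose blocks and classes coincide. These include all models with single-target interventions.*

The proof observes that marginalizing to an ancestrally closed set of blocks just deletes the other factors. Part (a) applies this to the nodes that an intervention does not reach. Part (b) applies it to $L$ and $L\cup B$.

**Example 4.** Let $G$ have the two edges $u\to v$ and $w\to z$, and take $I_1=\{u,w\}$, $I_2=\{v,w\}$, $I_3=\{z\}$. Then
$$\sigma(u)=\{1\},\qquad \sigma(v)=\sigma(w)=\{1,2\},\qquad \sigma(z)=\{1,2,3\},$$
and three tests recover $\{u\}\to\{v,w\}\to\{z\}$. Notice that $X_u\perp\!\!\!\perp X_z$, so $f^0$ is not faithful to $G^\sigma$. Theorem 3 does not require it to be.

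### 2.3 Other Designs

MMM note that equal intervened ancestors give equal signatures, and then identify blocks with classes. The converse implication can fail, and so can the identifiability of $G^{\mathcal I}$.

**Example 5.** Take $V=\{1,2,3\}$ and one intervention $I_1=V$. Every DAG on $V$ is then its own interventional coarsening. Let $f^0$ and $f^1$ be Gaussian with means $(0,0,0)$ and $(1,1,1)$ and common covariance $\Sigma_{vw}=2^{-|v-w|}$. The only conditional independence in either distribution is $X_1\perp\!\!\!\perp X_3\mid X_2$, and every marginal changes. Assumption 2 therefore holds for both
$$1\to2\to3\qquad\text{and}\qquad1\leftarrow2\to3 .$$
Thus $G^{\mathcal I}$ is not determined even up to isomorphism, and knowing the targets does not help.

The next result covers every design outside Theorem 3(c).

**Theorem 6 (Sharpness).** *Fix a design, and let $N$ be the set of nodes never targeted alone. Suppose that $N$ contains a target.*

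*(a) Some Gaussian model with this design has the same densities as a model with a single-target design, but a different interventional coarsening.*

*(b) With known targets, $G^{\mathcal I}$ is identifiable if and only if $|N|=1$.*

With unknown targets, therefore, no design can be added to those in Theorem 3(c) without losing identifiability. With known targets there is exactly one further case, in which every node is a target and all but one are targeted alone.

## 3 Learning Signature Coarsenings

Theorem 3 translates into the following estimator.

1. For every node and intervention, test whether the marginal differs from the observational one. Group the nodes by the resulting signatures.
2. For every pair of groups with strictly nested signatures, perform the test in Theorem 3(b). Insert the edge if independence is rejected.

Within each round, no test depends on the outcome of another.

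**Corollary 7.** *Suppose Assumption 2 holds and each test errs with probability tending to zero as the sample sizes grow. Let $k$ be the number of classes. With probability tending to one, the estimator returns $G^\sigma$ after $dm$ two-sample tests and at most $\binom k2$ conditional independence tests.*

## 4 Discussion and Limitations

The signatures give both the partition and a partial order on it. This order supplies every conditioning set in advance, which is why the proof needs no search through the lattice of coarsenings.

Our results concern identifiability and consistency. We make no claim about finite-sample performance, and the conditioning sets $L\setminus A$ can be large. Theorem 6 is specific to Assumption 2, which allows the mechanism of a target to stay unchanged as long as its marginal changes. Stronger assumptions may make more designs identifiable. Requiring every targeted mechanism to change would not rescue the unrestricted claim, because Example 5 already has that property.

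# Supplementary Material

## A Additional Related Work

### A.1 Causal Discovery from Changes

The closest antecedent is Tian and Pearl (2001, Section 4). For single-target changes, their *tags* are our signatures, their *buckets* with unknown targets are our classes, and their *influentiality* is interventional soundness. They obtain Theorem 3(a) under a Markov condition on individual variables, and MMM state it under the coarse condition. To find edges, Tian and Pearl pass the order to the IC algorithm as background knowledge. That route uses faithfulness for individual variables and the correctness of IC, neither of which is needed here.

The test in Theorem 3(b) is the usual construction of a minimal independence map from an order (Pearl, 1988; Verma and Pearl, 1988), applied to classes. The positive case of Theorem 6(b) is a version of the fact that $d-1$ single-target experiments suffice (Eberhardt et al., 2006).

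### A.2 Causal Models with Grouped Nodes

Coarsenings are the cluster DAGs of Anand et al. (2023) without latent confounding. The loss of faithfulness under grouping, seen in Example 4, is studied by Parviainen and Kaski (2017) and Wahl et al. (2024). Li et al. (2025) identify a quotient defined by the non-descendant sets of interventions, in a latent-variable setting with paired samples.

Madaleno, Pereira and Markham (2026) extend coarsening to cyclic models. They also cite 2026 work of Tedesco and Markham, which we have not been able to consult and therefore do not compare against.

## B Proofs for Results in the Main Text

**Proof of Theorem 3.** Call a union of blocks $S$ *closed* if it contains $\operatorname{pa}(b)$ for each block $b\subseteq S$. For such $S$, integrate the other blocks out of the coarse Markov factorization, children before parents. When its turn comes, each block occurs only in its own factor, which integrates to one. Hence
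$$
f^e(x_S)=\prod_{b\subseteq S}q_b^e(x_b\mid x_{\operatorname{pa}(b)}). \tag{1}
$$
Since $\sigma$ is increasing and constant on blocks, the sets $\{v:e\notin\sigma(v)\}$, $L$ and $L\cup B$ are closed.

(a) If $e\in\sigma(v)$, the law of $X_v$ changes by soundness. Otherwise $v$ belongs to $S=\{w:e\notin\sigma(w)\}$. This set is disjoint from $I_e$, so (1) gives $f^e(x_S)=f^0(x_S)$.

(b) An edge $A\to B$ forces $\sigma(A)\subsetneq\sigma(B)$, so we may assume $A\subseteq L$. If the edge is present, a block in $A$ is adjacent in $G^{\mathcal I}$ to a block in $B$. Adjacent blocks cannot be $d$-separated, so faithfulness gives the stated dependence. If the edge is absent, apply (1) to $L$ and $L\cup B$:
$$
f^0(x_L,x_B)=f^0(x_L)\prod_{b\subseteq B}q_b^0(x_b\mid x_{\operatorname{pa}(b)}).
$$
The product is thus a conditional density of $X_B$ given $X_L$, and it does not involve $x_A$. Hence $X_A\perp\!\!\!\perp X_B\mid X_{L\setminus A}$.

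(c) Here $\alpha(v)=\{t:I_e=\{t\}\text{ for some }e\in\sigma(v)\}$. So $\alpha$ and $\sigma$ determine each other and define the same quotient. ∎

**Proof of Theorem 6.** We begin with the positive case of (b). Let $N=\{t\}$. Then $T=V$, so the blocks are singletons and $G^{\mathcal I}=G$. Recover the signatures by Theorem 3(a), and sort the nodes by $|\sigma(v)|$, placing $t$ last among its ties.

For an edge $v\to w$ we have $\sigma(v)\subseteq\sigma(w)$. The inclusion is strict when $w\neq t$, because an intervention on $w$ alone does not reach $v$. The order is therefore topological, and its initial segments are closed. The argument for Theorem 3(b), with $B=\{w\}$, with $L$ the predecessors of $w$, and with $A=\{v\}\subseteq L$, now decides every edge.

For the negative statements, number the nodes $1,\dots,d$ so that $d\in N\cap T$, and so that $d-1\in N$ if $|N|\geq2$. Let $G$ be the complete DAG in this order. Let $f^0$ be the law of $X_v=Z+\varepsilon_v$, where $Z,\varepsilon_1,\dots,\varepsilon_d$ are independent standard Gaussians. For $C\subseteq V$ and distinct $v,w\notin C$, Gaussian conditioning gives
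$$
\mathbb E[X_v\mid X_C]=\frac{\sum_{u\in C}X_u}{|C|+1},
\qquad
\operatorname{Cov}(X_v,X_w\mid X_C)=\frac1{|C|+1}, \tag{2}
$$
where the first formula holds for every $v\notin C$.

For $e\geq1$, put $r=r_e=\min I_e$. Since $d\in N$, we have $r<d$. Obtain $f^e$ from $f^0$ by adding $r+1$ to $X_r$ and adding $1$ to each later coordinate. By (2):

- No environment has a nontrivial conditional independence, so faithfulness holds for any graph.
- The marginals that change are exactly those of $X_r,\dots,X_d$.
- The law of $X_{<r}$ is unchanged. So is the conditional law of $X_{>r}$ given $X_{\leq r}$, because each conditional mean moves by $1-(r+1)/(r+1)=0$.

In a complete DAG, the blocks are intervals of the order and the quotient is complete. By the chain rule, the coarse Markov condition therefore holds as soon as every node outside $I_e$ keeps its conditional law given its predecessors.

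For (a), every node other than $r$ keeps that conditional law in $G$, and $\operatorname{de}(I_e)=\operatorname{de}(r)=\{r,\dots,d\}$. So Assumption 2 holds for $G$ both with $\mathcal I$ and with the single-target design $I'_e=\{r_e\}$. Under $\mathcal I$, the sink $d$ is a target and forms its own block. Under $\mathcal I'$, it is not a target and shares a block with $d-1$.

For (b), suppose $|N|\geq2$, and let $G'$ be the complete DAG obtained by reversing $d-1\to d$. For each $e\geq1$, either $r\leq d-2$ or $I_e=\{d-1,d\}$. In both cases $\operatorname{de}_{G'}(I_e)=\{r,\dots,d\}$. The third property above also shows that every node outside $I_e$ keeps its conditional law given its predecessors in $G'$. So Assumption 2 holds for $G'$ with the same design and densities.

Now $G^{\mathcal I}$ has an edge from the block of $d-1$ to the block of $d$. No coarsening of $G'$ has such an edge, since $d\to d-1$ would complete a cycle. Hence $G^{\mathcal I}\neq(G')^{\mathcal I}$. ∎

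**Proof of Corollary 7.** Consider the $dm$ marginal tests and the at most $\binom k2$ conditional independence tests specified by the true classes. This list is fixed and finite, so all its answers are correct with probability tending to one. On that event, Theorem 3 shows that the estimator performs exactly these tests and returns $G^\sigma$. ∎

## C Additional Theoretical Results

Increasing labellings also give a short proof of the lattice property in MMM's Theorem 3, which was not needed above. In order theory this is the known lattice of order congruences, that is, kernels of order-preserving maps (see Jenča and Sarkoci, 2014).

**Proposition 8.** *The coarsenings of a DAG form a lattice under refinement. The meet of two coarsenings is their coarsest common refinement as partitions.*

**Proof.** Every coarsening comes from an increasing labelling: label each node by the set of ancestors of its part. Given two increasing labellings $\lambda$ and $\mu$, the disjoint union $v\mapsto\lambda(v)\sqcup\mu(v)$ is increasing. Its parts are the nonempty intersections of a part of $G^\lambda$ with a part of $G^\mu$, so it gives the meet. The join is the meet of all common upper bounds, which form a finite set containing the one-part coarsening. ∎

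MMM further assert that this is a sublattice of the partition lattice, which is false in general. For the DAG with edges $1\to2$ and $3\to4$, both $14|2|3$ and $1|23|4$ are coarsenings, but their partition join $14|23$ has a cyclic quotient. This correction is already recorded by Madaleno, Pereira and Markham (2026, Section 3.1), who credit it to Tedesco and Markham.
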